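# The Number of Draws Needed to Combine Location-Scatter Subset Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Shyamalkumar and Srivastava combines $T$ draws from each of $k$ subset posteriors that are assumed to form a location-scatter family. Its Monte Carlo guarantee requires $T\gg n^2$, where $n$ is the sample size. We study how small $T$ can be for any combination rule when $k$ grows. We assume independent draws, an exact location-scatter family with unknown generator, a fixed dimension $p$, and covariance eigenvalues in a fixed range.

There are two main results. First, over generators whose $L^r$ norms are at most a multiple of a nondecreasing sequence $b_r$, a bounded $T$ gives consistency for every multiple if and only if $\sum_r1/b_r=\infty$. In that case $(p+1)^2+2$ draws suffice. For log-concave generators $2p+4$ draws suffice and $p$ draws do not. Second, under a sufficiently large fourth moment bound alone, the minimax squared Wasserstein error is of order $1/(T\min\{T,\log k\})$ once $k$ exceeds a fixed power of $2T$.

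## 1 Introduction

Divide-and-conquer methods for Bayesian inference sample from $k$ subset posteriors in parallel and then combine the draws. The Wasserstein posterior (WASP) combines them through their barycenter [1, 16]. Shyamalkumar and Srivastava [15], following [17], simplify this step by assuming that the subset posteriors are shifted and rescaled copies of one unknown distribution, called the generator. Their algorithm standardizes the $T$ draws on every subset, pools them, and gives the pool a common mean and covariance matrix.

The cost of this method is driven by $T$. Theorem 2 of [15] shows that the Monte Carlo error is negligible when $k$ is bounded and $T\gg n^2$. Since all subsets share a generator, one may hope that many subsets can compensate for few draws. The obstacle is that each subset brings its own unknown mean and covariance matrix.

Three lines of work bear on this question. The first estimates barycenters on the real line from samples [5]. Without further structure, a bounded number of observations per distribution does not identify the barycenter [14], and minimax rates with three sampling regimes are obtained in [22]. The second treats the Gaussian generator and removes bias from estimates of the Wasserstein distance [7, 18, 23]. The third is Kolmogorov's problem of recovering a distribution, up to location and scale, from many small samples. It was studied by Zinger, Prokhorov and others; see [11, Chapter 13] and, for location alone, [12].

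These results do not settle the problem posed by [15]. There the generator is multivariate and unknown, the positive definite scale matrices do not form a group, and the target depends on their distribution as well as on the generator.

We show that, as $k\to\infty$, the tails of the generator decide whether a bounded $T$ is enough. With independent draws and covariance eigenvalues in a fixed range, a number of draws depending only on $p$ suffices under Carleman's condition. That condition cannot be weakened. For log-concave generators we determine the number of draws up to a factor of about two. We also find the minimax rate under a fourth moment bound when $k$ is at least a power of $2T$. The main new step is to reweight the draws by powers of the volumes of simplices that they span, which asymptotically reveals the scale matrix.

## 2 The combination problem

### 2.1 Subset posteriors and their combination

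We condition on the data and multiply the parameter by $\sqrt n$. An error of $o(n^{-1/2})$ in [15] is then an error of $o(1)$ here. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|X\|_r=(E|X|^r)^{1/r}$, and $W_2$ for the Wasserstein distance of order 2.

A *generator* is a distribution $G$ on $\mathbb R^p$ with mean $0$ and covariance matrix $I$. For $X\sim G$, the subset posteriors and the combined posterior are
$$\Pi_j=\mathcal L(\mu_j+\Sigma_j^{1/2}X),\quad j=1,\dots,k,\qquad \overline\Pi=\mathcal L(\overline\mu+\overline\Sigma^{1/2}X),$$
where square roots are symmetric. Here $\overline\mu=k^{-1}\sum_j\mu_j$ and $\overline\Sigma=\overline\Sigma(Q_k)$, where $Q_k=k^{-1}\sum_j\delta_{\Sigma_j}$ and $\overline\Sigma(Q)$ is the positive definite solution $B$ of
$$B=\int (B^{1/2}\Sigma B^{1/2})^{1/2}\,Q(d\Sigma).\tag{1}$$
The distribution $\overline\Pi$ is the target of Algorithm 1 in [15]. It is the Wasserstein barycenter when $G$ is spherical [3]; see [2] for other generators.

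### 2.2 Monte Carlo risk

A *combination rule* maps the draws $\theta_j^{(t)}\sim\Pi_j$ ($j\le k$, $t\le T$) to a distribution $\hat\Pi$. It may be randomized. For a nonempty class $\mathcal G$ of generators and $\kappa>1$, let $\mathcal K=\{\Sigma:I\preceq\Sigma\preceq\kappa I\}$ and
$$R(\mathcal G;k,T)=\inf_{\hat\Pi}\ \sup_{G\in\mathcal G,\ \mu_j\in\mathbb R^p,\ \Sigma_j\in\mathcal K}E\,W_2^2(\hat\Pi,\overline\Pi).$$
We use three classes:

- $\mathcal G(b)$ contains the generators with $\|X\|_r\le b_r$ for all integers $r\ge1$, where $b$ is a positive nondecreasing sequence.
- $\mathcal G_{\rm lc}$ contains the log-concave generators.
- $\mathcal G_4(M)$ contains the generators with $E|X|^4\le M$.

## 3 Illustrative examples

### 3.1 Normal linear regression

With known error variance and a flat prior, the subset posteriors are Gaussian. Algorithm 1 of [15] pools the vectors $\hat\Sigma_j^{-1/2}(\theta_j^{(t)}-\hat\mu_j)$, which are defined when $T>p$. Each has squared norm at most $T-1$. For fixed $T$, their empirical distribution therefore cannot approach $N(0,I)$ as $k\to\infty$. Consistency with bounded $T$ requires a different rule.

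### 3.2 A generator with bounded support

Let $G$ be uniform on a convex body. Consider $p+1$ draws $\mu+Sx_i$, where $S$ is positive definite and the $x_i$ span a simplex of maximal volume in the body. Their edge matrix is $Y=SD$, where $D=(x_1-x_0,\dots,x_p-x_0)$.

Suppose that $Y=S'D'$ is a second such factorization. Then
$$J(S,S'):=\frac{\det\{(S^{-1}+S'^{-1})/2\}}{(\det S^{-1}\det S'^{-1})^{1/2}}=\frac{|\det\{(D+D')/2\}|}{|\det D\,\det D'|^{1/2}}.\tag{2}$$
The right side is at most 1 by convexity and maximality. Strict concavity of $\log\det$ gives $J(S,S')>1$ unless $S=S'$, as in the uniqueness proof for John's ellipsoid. Thus these draws determine $S$.

Maximal simplices have probability zero, and they do not exist for unbounded generators. Lemma 1 supplies a substitute.

## 4 Theoretical Properties

All results are under the following assumptions.

1. The subset posteriors belong to a common location-scatter family. Its generator is known only to lie in the stated class.
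2. The dimension $p$ and the number $\kappa>1$ are fixed and known, and every $\Sigma_j$ lies in $\mathcal K$.
3. The $kT$ draws are independent.

Assumption 1 is the subset part of Assumption 2 in [15], and Assumption 3 is the sampling model of Theorem 2 there. We do not impose the Laplace approximation conditions of [15], under which the generator tends to a Gaussian and the $\Sigma_j$ tend to a common limit. Our lower bounds therefore limit what the location-scatter assumption itself can deliver. They do not contradict [15].

Let $P_T(G,Q)$ be the law of $\big(\Sigma^{1/2}(X_t-X_1)\big)_{t=2}^T$, where $\Sigma\sim Q$ and $X_1,\dots,X_T\sim G$ are independent. This is the law of the differences between draws on a random subset. We say that $G$ satisfies *Carleman's condition* if all its moments are finite and $\sum_r1/\|X\|_r=\infty$.

**Theorem 1.**

(a) *Suppose that $G$ satisfies Carleman's condition and $T\ge(p+1)^2+2$, or that $G$ is log-concave and $T\ge2p+4$. Let $G'$ be any generator, and let $Q,Q'$ be distributions on $\mathcal K$. If $P_T(G,Q)=P_T(G',Q')$, then $G=G'$ and $Q=Q'$.*

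(b) *If $\sum_r1/b_r=\infty$ and $T\ge(p+1)^2+2$, then $R(\mathcal G(b);k,T)\to0$ as $k\to\infty$. If $T\ge2p+4$, then $R(\mathcal G_{\rm lc};k,T)\to0$.*

The convergence is uniform over the class, so the generator may change with $n$. The next theorem limits improvements in the tail condition, the number of draws, and the rate.

**Theorem 2.**

(a) *If $\sum_r1/b_r<\infty$, there are $A,c>0$, depending on $b$ and $p$, such that $R(\mathcal G(Ab);k,T)\ge c/T^2$ for all $k,T$. This holds even if every $\Sigma_j$ is known to be $I$.*

(b) *If $T\le p$, then $\liminf_{k\to\infty}R(\{N(0,I)\};k,T)>0$.*

(c) *There is $c=c(\kappa)>0$ such that $R(\mathcal G_{\rm lc};k,T)\ge c\{T\log(ek)\}^{-3}$ for all $k,T$.*

The least sufficient number of draws for log-concave generators thus lies between $p+1$ and $2p+4$. The last theorem assumes only a fourth moment, which is the usual condition for estimating a covariance matrix at the rate $T^{-1/2}$.

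**Theorem 3.** *There is $M_0(p)$ such that, for $M\ge M_0(p)$, the following hold with positive constants $c,C,\gamma$ depending on $p,\kappa,M$:*
$$R(\mathcal G_4(M);k,T)\ge\frac{c}{T\min\{T,\log(ek)\}}\quad\text{for all }k,T,$$
$$R(\mathcal G_4(M);k,T)\le\frac{C}{T\min\{T,\log(ek)\}}\quad\text{for }k\ge(2T)^\gamma.$$

In this class, adding subsets improves on the order $1/T$ by at most a logarithm. The improvement stops when $\log k$ reaches $T$.

The Monte Carlo error in [15] is measured from an empirical distribution of $kT$ independent draws from $\overline\Pi$. By Lemma 3, its expected squared distance from $\overline\Pi$ is $O\{(kT)^{-1/(2p+5)}\}$ in each of our classes. Hence Theorem 1(b) also holds for that error. So does Theorem 3 when $k\ge(2T)^\gamma$ and $\gamma$ is large enough.

## 5 Discussion

Under Assumptions 1–3 and with $k\to\infty$, the requirement $T\gg n^2$ can be replaced by a constant for classes satisfying Carleman's condition. No weaker bound on the growth of moments permits this.

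The results concern Monte Carlo error only. The distance from $\overline\Pi$ to the full-data posterior places separate restrictions on $k$. Our rules establish what is statistically possible, and we make no claim about their running time. We have not determined the exact number of draws or the exact rate for log-concave generators, nor whether $O(p)$ draws suffice under Carleman's condition alone.

# Supplementary Material

Constants $c,C$ may change between lines. For a finite signed measure $\nu$ on $\mathbb R^d$ with Fourier transform $\hat\nu$, let
$$\|\nu\|_*^2=\int|\hat\nu(t)|^2(1+|t|)^{-d-1}dt.$$
This norm comes from an inner product and is bounded by a multiple of the total variation norm. It is continuous under weak convergence of probability measures. We write $\hat\mu$ for the average of all draws, so that $E|\hat\mu-\overline\mu|^2\le\kappa p/(kT)$.

## 1 Proof of Theorem 1

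Take $L$, $Z$, $w_N$, $e_N$ and $H_N$ from Lemma 1. In both cases $T\ge L+\max\{4,p+1\}$. Write $S=\Sigma^{1/2}$ and $\theta^{(t)}=SX_t$.

**The generator.** Let $\mathcal Y$ be the differences among the first $L$ draws. Let $Q_y$ and $Q'_y$ be the conditional laws of $\Sigma$ given $\mathcal Y=y$ in the two models.

Reweight the first model by a density proportional to
$$w_N(\theta^{(1)},\dots,\theta^{(L)})=(\det S)^{e_N}w_N(X_1,\dots,X_L).$$
This is a function of $\mathcal Y$, so $Q_y$ is unchanged. By the product form, $Z$ now has law $H_N$.

Take two copies $(S,Z)$ and $(S',Z')$ that are conditionally independent given $\mathcal Y$. Since $SZ$ is a function of $\mathcal Y$, we have $SZ=S'Z'$. Lemma 1 and boundedness give $E|S^2-S'^2|^2\to0$. The reweighted laws are absolutely continuous with respect to the original one. It follows that the variance of $Q_y$ has essential infimum zero.

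Now use four further draws, and let $U,U'$ be the differences within two disjoint pairs of them. In either model,
$$E(UU^\top\mid\mathcal Y)=2E(\Sigma\mid\mathcal Y),\qquad E\{(U^\top U')^2\mid\mathcal Y\}=4E(|\Sigma|^2\mid\mathcal Y).$$
For almost every $y$, the differences among these four draws have the same conditional law in both models. For such $y$, the laws $Q_y$ and $Q'_y$ have the same mean and variance.

Choose a sequence of such $y$ along which the variance tends to zero and the mean tends to some $\Sigma_0\in\mathcal K$. Both conditional laws converge to $\delta_{\Sigma_0}$. Passing to the limit and cancelling $\Sigma_0^{1/2}$ shows that $(X_1-X_3,X_2-X_3)$ has the same law under $G$ and $G'$.

We finish this step with Kotlarski's argument [12]. Let $\varphi,\varphi'$ be the characteristic functions of $G,G'$. Near zero, $\chi=\log(\varphi/\varphi')$ satisfies
$$\chi(s)+\chi(t)+\chi(-s-t)=0.$$
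Thus $\chi$ is odd, locally additive and continuous, and hence linear near zero. Both means vanish, so $\chi=0$ there. Consequently $G'$ has the same moments as $G$. Log-concave laws also satisfy Carleman's condition. In both cases, Carleman's theorem applied to each one-dimensional projection gives $G'=G$.

**The scatter matrices.** Reweighting distorts $Q$ by a power of $\det\Sigma$. We undo the distortion with $p+1$ draws disjoint from the first $L$. Write their edge matrix as $SD$. The number $E|\det D|^{2l}$ is finite and positive for every integer $l\ge0$.

Fix $N$ and a bounded measurable $f$, and put $F(\Sigma)=\int f(\Sigma^{1/2}z)H_N(dz)$. The statistic
$$w_N(\theta^{(1)},\dots,\theta^{(L)})\,f(SZ)\,|\det(SD)|^{2l}$$
has the same expectation in both models. Since $G=G'$, this gives
$$\int(\det\Sigma)^{l}(\det\Sigma)^{e_N/2}F(\Sigma)\,(Q-Q')(d\Sigma)=0,\qquad l\ge0.$$
Approximate $u^{-e_N/2}$ uniformly by polynomials on $[1,\kappa^p]$. We obtain $\int F\,d(Q-Q')=0$.

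Hence $\Sigma^{1/2}Z$ has the same law under $Q\otimes H_N$ and $Q'\otimes H_N$. Gluing along this common law gives a coupling with $S^2\sim Q$, $S'^2\sim Q'$, $Z,Z'\sim H_N$ and $SZ=S'Z'$. By Lemma 1, $|S-S'|\to0$ in probability. Since $Q$ and $Q'$ do not depend on $N$, they are equal. This proves (a).

**Consistency.** Both $\mathcal G(b)$ and $\mathcal G_{\rm lc}$ are weakly closed and have bounded fourth moments, so they are compact in $W_2$. The distributions on $\mathcal K$ also form a compact set. The map $(G,Q)\mapsto P_T(G,Q)$ is continuous for $\|\cdot\|_*$, and it is injective by (a). Its inverse is therefore uniformly continuous.

Let $\hat P$ be the empirical law of the $k$ vectors of differences. By independence, $E\|\hat P-P_T(G,Q_k)\|_*^2\le C/k$. Choose $(\hat G,\hat Q)$ from a countable dense set so that it minimizes $\|\hat P-P_T(\cdot,\cdot)\|_*$ to within $1/k$. Then
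$$\|P_T(\hat G,\hat Q)-P_T(G,Q_k)\|_*\le2\|\hat P-P_T(G,Q_k)\|_*+1/k.$$
The bounded variable $W_2(\hat G,G)+W_2(\hat Q,Q_k)$ thus tends to zero in mean square, uniformly over the class. Lemma 2 gives (b). ∎

## 2 Proof of Theorem 2

We use Le Cam's two-point argument. Suppose that two priors give laws $P_\pm$ to the draws, and that under these priors the centered version of $\overline\Pi$ equals $\nu_\pm$. Centering both arguments does not increase $W_2$. The triangle inequality therefore gives
$$R\ge\tfrac14W_2^2(\nu_+,\nu_-)\{1-\mathrm{TV}(P_+,P_-)\}.\tag{3}$$

**Part (a).** We combine Ingham's product [9] with a modulation known from the study of higher-order autocorrelations [10, 21]. With $\operatorname{sinc}x=\sin x/x$, let
$$f(x)\propto\operatorname{sinc}^2(x)\prod_{r\ge1}\operatorname{sinc}^2(x/b_r).$$
The product is positive near zero, so $f$ can be normalized to a density. Its Fourier transform vanishes for $|t|>2+2\sum_r1/b_r$. Also $|x|^rf(x)\le Cb_r^r\operatorname{sinc}^2(x)$.

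Rescale $f$ to have variance one. Its characteristic function $\varphi$ then vanishes outside some interval $[-B,B]$. Put $a=(T+2)B$ and $f_\pm(x)=f(x)(1\pm\cos ax)$. The transforms of $f_\pm$ are
$$\varphi_\pm(t)=\varphi(t)\pm\tfrac12\varphi(t-a)\pm\tfrac12\varphi(t+a).$$
They equal $\varphi$ near zero, so $f_\pm$ are densities with mean zero and variance one.

Let $G_\pm$ have independent coordinates, the first with density $f_\pm$ and the others with density $f$. Both generators lie in $\mathcal G(Ab)$ for an $A$ independent of $T$. Take $\Sigma_j=I$. Draw the first coordinates of the $\mu_j$ independently from $f$, and set the others to zero.

The first coordinates of the draws on a subset have characteristic function
$$\varphi\Big(\sum_it_i\Big)\prod_{i=1}^T\varphi_\pm(t_i).$$
Expand the product over $\epsilon\in\{-1,0,1\}^T$. The term containing $\prod_i\varphi(t_i-\epsilon_ia)$ has sign $(\pm1)^{\sum_i|\epsilon_i|}$. It vanishes unless $a|\sum_i\epsilon_i|\le(T+1)B$, which forces $\sum_i\epsilon_i=0$. In that case $\sum_i|\epsilon_i|$ is even. Hence $P_+=P_-$ for every $k$.

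Finally, $\varphi_\pm(a)=\pm\frac12$ and $\cos(ax)/a$ is 1-Lipschitz. So $W_2(G_+,G_-)\ge1/a$, and (3) applies.

**Part (b).** On symmetric matrices, let $\partial$ have entries $\frac12(1+\delta_{il})\,\partial/\partial\Sigma_{il}$. The symmetric Cayley identity [6] states that
$$\det(\partial)(\det\Sigma)^s=s(s+\tfrac12)\cdots(s+\tfrac{p-1}2)(\det\Sigma)^{s-1}.$$
Differentiating at $s=0$ shows that $\det(\partial)\log\det(I+\Sigma/u)>0$ for $u>0$.

Let $\rho\ge0$ be a nonzero smooth function, compactly supported in the interior of $\mathcal K$ and invariant under orthogonal conjugation. Let $\nu$ have density $\det(\partial)\rho$. Integration by parts and the identity
$$\operatorname{tr}\Sigma^{1/2}=\frac1{2\pi}\int_0^\infty\log\det(I+\Sigma/u)\,u^{-1/2}du$$
give $\int\operatorname{tr}\Sigma^{1/2}d\nu\ne0$. Integration by parts also gives, for every singular symmetric $B$,
$$\int e^{-\operatorname{tr}(B\Sigma)}d\nu=\det B\int e^{-\operatorname{tr}(B\Sigma)}\rho(\Sigma)\,d\Sigma=0.\tag{4}$$
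In particular, $\nu$ has total mass zero. Let $Q_\pm$ be its normalized positive and negative parts.

Draw $\Sigma_j\sim Q_\pm$ and $\mu_j\mid\Sigma_j\sim N(0,\kappa I-\Sigma_j/T)$, independently over $j$. The mean of the draws on a subset is $N(0,\kappa I)$ and is independent of their $T-1$ orthonormal contrasts. The contrasts have characteristic function $\int e^{-\operatorname{tr}(B\Sigma)}dQ_\pm$, where $B=\frac12\sum_{i<T}t_it_i^\top$ is singular. By (4), $P_+=P_-$.

By invariance, (1) is solved by $\overline\Sigma(Q_\pm)=s_\pm^2I$, where $s_\pm=p^{-1}\int\operatorname{tr}\Sigma^{1/2}dQ_\pm$. These two numbers differ. By Lemma 2, the centered targets converge to $N(0,s_\pm^2I)$ in mean square. Applying (3) to these limits and using the triangle inequality proves the claim.

**Part (c).** Let $\phi$ be the standard normal density. For $0<\varepsilon\le1$, let $\xi_\pm$ have density proportional to
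$$\phi(x)(1\pm\varepsilon\cos ax),\qquad a^2=A(T+1)\log(ek),\quad A\ge8.$$
Put $\sigma^2=(1+\kappa)/2$. Let $\Pi_j$ be the law of $\sigma(\eta_j+\xi_\pm,\zeta)$ for fixed $\eta_j$, where $\zeta\sim N(0,I_{p-1})$ is independent of $\xi_\pm$. Give the $\eta_j$ independent $N(0,1)$ priors. The variance of $\xi_\pm$ tends to one as $a\to\infty$, uniformly in $\varepsilon$. Thus $\Sigma_j\in\mathcal K$ if $A=A(\kappa)$ is large.

Let $x_1,\dots,x_T$ be the first coordinates of the draws on a subset, divided by $\sigma$. Their density is proportional to
$$\Big\{\int\phi(u)\prod_t\phi(x_t-u)\,du\Big\}\;E\prod_t\{1\pm\varepsilon\cos(ax_t-a\eta)\},$$
where $\eta\sim N\big(\sum_tx_t/(T+1),\,1/(T+1)\big)$. The Fourier series of the wrapped normal density shows that $a\eta$ modulo $2\pi$ has density within a factor $1\pm\tau$ of the uniform density, where
$$\tau=2\sum_{l\ge1}e^{-l^2a^2/(2T+2)}\le4(ek)^{-4}.$$
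For a uniform phase the two expectations are equal, because changing the sign shifts the phase by $\pi$. After normalization, the ratio of the two densities is therefore at least $\{(1-\tau)/(1+\tau)\}^2\ge1-4\tau$. It follows that $\mathrm{TV}(P_+,P_-)\le4k\tau<1/2$.

A direct calculation gives
$$E\cos(a\xi_+)-E\cos(a\xi_-)=\frac{\varepsilon(1-e^{-a^2})^2}{1-\varepsilon^2e^{-a^2}}\ge\frac\varepsilon2.$$
By (3), any class containing these two generators has
$$R\ge\varepsilon^2/(32a^2).\tag{5}$$
Take $\varepsilon=1/(4a^2)$. The second derivative of $\log(1\pm\varepsilon\cos ax)$ is at most $\varepsilon a^2/(1-\varepsilon)<1$. Both generators are therefore log-concave, and (5) gives the result. ∎

## 3 Proof of Theorem 3

The lower bound follows from (5) with $\varepsilon=1$ and from Theorem 2(a) with $b_r=r^2$. In both constructions the fourth moments are bounded in terms of $p$.

The upper bound uses a pilot estimate followed by unbiased estimation of polynomials, as in local moment matching [8]. Rates of similar form appear in [20, 22].

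For $T$ below any fixed constant, the rule $\hat\Pi=\delta_{\hat\mu}$ suffices, so assume that $T$ is large. Put $d=p+p(p+1)/2$. Fix an integer $A\ge4d$ such that $2d\,13^{2dN}5^{-AN}\le e^{-N}$ for all $N\ge1$. Let
$$N=\lfloor c_0\min\{T,\log k\}\rfloor,\qquad \ell=\Big\lfloor\frac{T-1}{2(A+d)N}\Big\rfloor.$$
Taking $c_0$ small, and then $T$ and $\gamma$ large, ensures that
$$\ell\ge\max\{1,cT/N\},\qquad 13^{2dN}e^N\le k,\qquad N\ge(4d+10)\log T.\tag{6}$$

**A pilot estimate.** Fix a subset and omit its index. Reserve one draw $\theta=\mu+\Sigma^{1/2}X$. Each pair $\theta',\theta''$ of the other draws gives an unbiased estimate
$$\big(\theta',\tfrac12(\theta'-\theta'')(\theta'-\theta'')^\top\big)$$
of $\omega=(\mu,\Sigma)\in\mathbb R^d$. Its coordinates have variance at most some $v=v(\kappa,M)$. Form $(A+d)N$ independent batch means, each from $\ell$ pairs. Put $\delta=10(v/\ell)^{1/2}$, so that $\delta^2\le CN/T$.

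Let $\hat\omega$ be the coordinatewise median of $AN$ batch means, and let $z=(\omega-\hat\omega)/\delta$. A median can deviate by more than $s\delta$ only if at least half of these batch means do. Chebyshev's inequality gives
$$P(|z|_\infty>s)\le d\,2^{AN}(100s^2)^{-AN/2}=d(5s)^{-AN},\qquad s\ge1.\tag{7}$$

**A polynomial kernel.** The Fejér–Korovkin kernel is a nonnegative trigonometric polynomial $1+2\sum_{l=1}^Ng_l\cos lt$ with $|g_l|\le1$ and $g_1=\cos\{\pi/(N+2)\}$. With $\mathsf T_l$ the Chebyshev polynomials, define
$$K(u,x)=1+2\sum_{l=1}^Ng_l\mathsf T_l(u)\mathsf T_l(x).$$
The value $K(\cos\alpha,\cos\beta)$ is the average of the trigonometric kernel at $\alpha\pm\beta$. Hence, if $U$ is the cosine of a uniform angle and $|x|\le1$,
$$K(U,x)\ge0,\qquad EK(U,x)=1,\qquad E\{K(U,x)(U-x)^2\}\le2(1-g_1)\le\pi^2/N^2.\tag{8}$$
For $|u|\le1$, the absolute values of the coefficients of $K(u,\cdot)$ sum to at most $3^{N+1}$.

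Draw independent copies $U_1,\dots,U_d$ of $U$. Assign $N$ unused batches to each coordinate $i$. Given $\hat\omega$, they provide independent unbiased estimates $z_{i1},\dots,z_{iN}$ of $z_i$, each with variance at most $1/100$. In $K(U_i,z_i)$, replace each power $z_i^l$ by $z_{i1}\cdots z_{il}$. Let $w$ be the product of the results over $i$. Given $\hat\omega$, $\theta$ and the $U_i$, the weight $w$ has mean $\prod_iK(U_i,z_i)$ and second moment at most $\{13\max(1,|z|_\infty)\}^{2dN}$.

Let $\mathcal E=\{|z|_\infty\le1\}$. Integrating (7) and using (6) yields
$$E(w^2;\mathcal E^c)\le e^{-N},\qquad Ew^2\le2ke^{-N}.\tag{9}$$

**Pooling.** Write $\hat\omega+\delta(U_1,\dots,U_d)=(\mu',\Sigma')$, and let $\Sigma''$ be the Frobenius projection of $\Sigma'$ onto $\mathcal K$. Put
$$V=\big(\Sigma'',\Sigma''^{-1/2}(\theta-\mu')\big),\qquad V^\circ=(\Sigma,X).$$
Then
$$|V-V^\circ|\le C\delta\,|(U_1,\dots,U_d)-z|\,(1+|X|).\tag{10}$$
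We estimate $\Gamma=Q_k\otimes G$ by the signed measure $\hat\Gamma=k^{-1}\sum_jw_j\delta_{V_j}$.

For the analysis, set $(\lambda,V^*)=(\prod_iK(U_i,z_i),V)$ on $\mathcal E$, and $(\lambda,V^*)=(1,V^\circ)$ otherwise. Then $\lambda\ge0$, $E\lambda=1$, and $\lambda$ is independent of $V^\circ$. Thus $k^{-1}\sum_jE(\lambda_j\delta_{(V_j^*,V_j^\circ)})$ is a coupling of a probability measure $\Gamma_1$ with $\Gamma$. By (8) and (10), the fourth moment of $\Gamma_1$ is at most a constant $M_1$, and
$$W_2^2(\Gamma_1,\Gamma)\le C\delta^2/N^2\le C/(TN).$$

The total variation norm of $E\hat\Gamma-\Gamma_1$ is at most $\max_jE(|w_j|+1;\mathcal E_j^c)\le2e^{-N/2}$. Independence and (9) give $E\|\hat\Gamma-E\hat\Gamma\|_*^2\le Ce^{-N}$.

Consider the probability measures on $\mathcal K\times\mathbb R^p$ with fourth moment at most $M_1$. Among them, choose $\tilde\Gamma$ to minimize $\|\tilde\Gamma-\hat\Gamma\|_*$ to within $e^{-N}$. Then $E\|\tilde\Gamma-\Gamma_1\|_*\le Ce^{-N/2}$. Lemma 3 with $h=1/T$ and (6) give
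$$E\,W_2^2(\tilde\Gamma,\Gamma_1)\le C(T^{-2}+T^{2d+3}e^{-N/2})\le C/T^2.$$
Hence $E\,W_2^2(\tilde\Gamma,\Gamma)\le C/(TN)$. Applying Lemma 2 to the two marginals of $\tilde\Gamma$ completes the proof. ∎

## 4 Technical Lemmas

The first lemma extends the example of Section 3.2 to unbounded generators.

**Lemma 1.** *Suppose that $G$ satisfies Carleman's condition and $L=p(p+1)$, or that $G$ is log-concave and $L=p+1$. Let $X_1,\dots,X_L\sim G$ be independent. There is a $p\times p$ matrix $Z$ whose columns are differences of the $X_i$ and, for infinitely many integers $N$, there are translation invariant functions $w_N\ge0$ and numbers $e_N$ with the following properties.*

(i) *$Ew_N(X_1,\dots,X_L)=1$, and $w_N(Sx_1,\dots,Sx_L)=(\det S)^{e_N}w_N(x_1,\dots,x_L)$ for positive definite $S$.*

(ii) *Let $H_N$ be the law of $Z$ after reweighting by $w_N$. For each $N$, let $(S,Z,S',Z')$ have any joint law such that $S,S'$ are square roots of elements of $\mathcal K$, both $Z$ and $Z'$ have law $H_N$, and $SZ=S'Z'$. Then $|S-S'|\to0$ in probability as $N\to\infty$.*

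*Proof.* In both constructions, $H_N$ is carried by invertible matrices. The function $J$ in (2) is continuous on a compact set and exceeds 1 off the diagonal. It therefore suffices to prove that, for every $\eta>0$,
$$|\det\{(Z+Z')/2\}|\le(1+\eta)|\det Z\,\det Z'|^{1/2}\tag{11}$$
with probability tending to one.

Let $D=(X_1-X_0,\dots,X_p-X_0)$ be the edge matrix of $p+1$ independent points, and put $\Delta_N=\|\det D\|_N$. The number $\det D$ is also the determinant with columns $(1,X_i)$. Hence
$$\Delta_2^2=(p+1)!,\qquad \Delta_N\le(1+\|X\|_N)^{p+1}.\tag{12}$$

**Log-concave generators.** Take $Z=D$ and $w_N=|\det D|^N/\Delta_N^N$. By standard properties of log-concave laws [24], $D$ has a log-concave density $F$ with $F(D)\le Ce^{-c|D|}$. This density is bounded below near zero, which is an interior point of its support. The density of $H_N$ is $\psi_N(D)=F(D)|\det D|^N/\Delta_N^N$.

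For large $N$, we have $\psi_N(D)\le e^{-c|D|/2}$ when $|D|>N^2$. The remaining ball has polynomial volume. Thus
$$H_N(\psi_N\le e^{-\varepsilon N})\to0\quad\text{for every }\varepsilon>0.\tag{13}$$

Next suppose that $\psi_N(D)\ge1$ and $N$ is large. Then $|D|\le N^2$ and $|\det D|\ge1/2$, so $D^{-1}$ has operator norm at most $2N^{2p-2}$. For $|B|\le N^{-2p}$, put $D_B=(1-1/N)D+B/N$. We have
$$|\det D_B|\ge(1-2/N)^p|\det D|,\qquad F(D_B)\ge F(D)^{1-1/N}F(B)^{1/N}\ge cF(D).$$
Hence $\psi_N\ge c\psi_N(D)$ on a ball of radius $N^{-2p-1}$. Since $\psi_N$ integrates to one, $\sup\psi_N\le N^C$.

Log-concavity of $F$ and (13) now give, with probability tending to one,
$$J(S,S')^N\le\frac{\psi_N\{(Z+Z')/2\}}{\{\psi_N(Z)\psi_N(Z')\}^{1/2}}\le N^Ce^{\varepsilon N}.$$
This proves (11).

**Generators satisfying Carleman's condition.** We reweight twice. The first weight produces vectors that behave, over a range of moments, as if they had bounded support. The second makes them span nearly maximal volume.

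By Cauchy condensation, $\|X\|_{2^j}\le4^j$ for infinitely many $j$. In view of (12), there are infinitely many $N=2^j$ with
$$\Delta_{2N}\le5^{p+1}\Delta_N.\tag{14}$$
Fix such an $N$. Divide the points into $p$ blocks of size $p+1$, with edge matrices $D_1,\dots,D_p$. Let $Z_i$ be the first column of $D_i$, and put $Z=(Z_1,\dots,Z_p)$.

Let $P_N$ and $E_N$ denote probability and expectation after reweighting by $\prod_i|\det D_i|^N/\Delta_N^{pN}$. Under $P_N$, the $Z_i$ remain independent and identically distributed. Put $v_q=(E_N|\det Z|^q)^{1/q}$. We claim that
$$c\Delta_N\le v_2\le v_N\le C\Delta_N,\tag{15}$$
with constants depending only on $p$.

The points within a block are exchangeable under $P_N$, so $E_ND_1D_1^\top=pE_NZ_1Z_1^\top$. Also $E_N|\det D_1|^{-N}\le\Delta_N^{-N}$, and Jensen's inequality gives $E_N\log|\det D_1|\ge\log\Delta_N$. By concavity of $\log\det$,
$$v_2^2=p!\det(E_NZ_1Z_1^\top)\ge p!\,p^{-p}\Delta_N^2.$$

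For the other bound, work under the original law. Since $\det D$ is affine in $X_0$, its expectation over $X_0$ is $\det(X_1,\dots,X_p)$. Multilinearity and Jensen's inequality then give $\|\det Z\|_{2N}\le2^p\Delta_{2N}$. By the Cauchy–Schwarz inequality,
$$v_N\le2^p\Delta_{2N}(\Delta_{2N}/\Delta_N)^p.$$
Together with (14), this proves (15).

Consider the ratios $v_{2q}/v_q$ for powers of two $q\in[\sqrt N,N)$. By (15) their product is bounded, while their number tends to infinity. We can therefore choose $q=q(N)\to\infty$ with $v_{2q}/v_q\to1$. Define
$$w_N=\frac{|\det Z|^q}{v_q^q}\prod_{i=1}^p\frac{|\det D_i|^N}{\Delta_N^N}.$$
Property (i) holds with $e_N=q+pN$.

Fix $\varepsilon\in(0,1)$, and put $\lambda=(1+\varepsilon)/(1-\varepsilon)$. Since $v_2>0$, the function $h(u)=(E_N|u^\top Z_1|^q)^{1/q}$ is a norm. Let
$$\mathcal C=\{z:|u^\top z|\le\lambda h(u)\text{ for all }u\}.$$
This convex set is a multiple of the $L^q$ centroid body [13]. Applying its defining inequality to one column at a time gives
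$$|\det(z_1,\dots,z_p)|^q\le\lambda^qE_N|\det(Z_1,z_2,\dots,z_p)|^q\le\dots\le\lambda^{pq}v_q^q\tag{16}$$
for all $z_1,\dots,z_p\in\mathcal C$.

The unit sphere of $h$ has an $\varepsilon$-net, in the norm $h$, with at most $(3/\varepsilon)^p$ points. If $|u^\top z|\le1+\varepsilon$ on this net, then $z\in\mathcal C$. Markov's inequality gives $P_N(Z_i\notin\mathcal C)\le(3/\varepsilon)^p(1+\varepsilon)^{-q}$. By the Cauchy–Schwarz inequality,
$$H_N(Z_i\notin\mathcal C)\le(v_{2q}/v_q)^q(3/\varepsilon)^{p/2}(1+\varepsilon)^{-q/2}\to0.$$
Moreover,
$$H_N\{|\det Z|\le(1-\varepsilon)v_q\}\le(1-\varepsilon)^q\to0.$$

With probability tending to one, all columns of $Z$ and $Z'$ lie in $\mathcal C$, and both determinants exceed $(1-\varepsilon)v_q$ in absolute value. The columns of $(Z+Z')/2$ then lie in $\mathcal C$ as well. By (16), the ratio in (2) is at most $\lambda^p/(1-\varepsilon)$. Since $\varepsilon$ is arbitrary, (11) follows. ∎

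The next lemma rests on the known strong convexity of the barycenter problem [4]. We include a proof.

**Lemma 2.** *For every distribution $Q$ on $\mathcal K$, equation (1) has a unique solution in $\mathcal K$. Let $\hat Q$ be a distribution on $\mathcal K$, let $\hat X\sim\hat G$ have a finite second moment, and put $\hat\Pi=\mathcal L\{\hat\mu+\overline\Sigma(\hat Q)^{1/2}\hat X\}$. Then*
$$W_2(\hat\Pi,\overline\Pi)\le|\hat\mu-\overline\mu|+C\{W_2(\hat G,G)+W_2(\hat Q,Q_k)\},$$
*where $C$ depends only on $p$ and $\kappa$.*

*Proof.* The right side of (1) maps $\mathcal K$ continuously into itself, so Brouwer's theorem gives a solution. The equation is equivalent to $\int\Phi(B,\Sigma)\,dQ=I$, where
$$\Phi(B,\Sigma)=B^{-1/2}(B^{1/2}\Sigma B^{1/2})^{1/2}B^{-1/2}=\frac1\pi\int_0^\infty(B+u\Sigma^{-1})^{-1}u^{-1/2}du.$$
On $\mathcal K$ we have $B+u\Sigma^{-1}\preceq(\kappa+u)I$. The resolvent identity therefore gives
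$$\operatorname{tr}\big[\{\Phi(B',\Sigma)-\Phi(B,\Sigma)\}(B-B')\big]\ge\frac{|B-B'|^2}{\pi}\int_0^\infty\frac{u^{-1/2}du}{(\kappa+u)^2}=\frac{|B-B'|^2}{2\kappa^{3/2}}.$$
Let $B,B'$ be solutions for $Q,Q'$, and integrate against $Q$. Since $\Phi$ is Lipschitz on $\mathcal K\times\mathcal K$,
$$|B-B'|\le2\kappa^{3/2}\Big|\int\Phi(B',\Sigma)\,d(Q-Q')\Big|\le CW_2(Q,Q').$$
This proves uniqueness. The stated bound follows by coupling $\hat G$ and $G$ optimally, because the square root is Lipschitz on $\mathcal K$. ∎

**Lemma 3.** *If distributions $P,P'$ on $\mathbb R^d$ have fourth moments $M,M'$, then for $0<h\le1$,*
$$W_2^2(P,P')\le C_d\{h^2(1+M+M')+h^{-2d-3}\|P-P'\|_*\}.$$

*Proof.* Convolve both distributions with $N(0,h^2I)$. This moves each by at most $h\sqrt d$ in $W_2$. Let $f,f'$ be the resulting densities. Fourier inversion and the Cauchy–Schwarz inequality give $\sup|f-f'|\le C_dh^{-d-1}\|P-P'\|_*$.

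By [19, Theorem 6.15], $W_2^2(f,f')\le2\int|x|^2|f-f'|\,dx$. Use the uniform bound on $\{|x|\le1/h\}$ and the fourth moments on its complement. ∎
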